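# The Efficiency Barrier $3^{1/3}$ for Rational Multipoint Methods Without False Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** The trapezoidal variant of Newton's method of Weerakoon and Fernando has order three with three evaluations, but it can lead an open set of starting values to a point that is not a root. We call a method *safe* if this happens for no complex polynomial, infinity being counted as a non-root. We study methods without memory whose output and nonconstant nodes are rational functions of the data, and which use $N\ge2$ values of $f$ and of derivatives of any orders. Let $M(m)$ be the largest product of positive integers with sum $m$. We prove that the highest order of a safe method lies between $\max\{N,M(N-1)\}$ and $M(N-1)+1$, and that it equals the first number for Hermite data. It therefore grows like $3^{N/3}$, against $2^{N-1}$ without the safety requirement. Every method in this class that has a larger efficiency index than the trapezoidal variant converges falsely for an open set of polynomials of each large degree.

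**Keywords—** Newton's method, Multipoint iteration, Order of convergence, Function evaluations, Extraneous fixed points.

## 1. INTRODUCTION

Weerakoon and Fernando [1] raised the order of Newton's method to three with one more value of $f'$, which gives the efficiency index $3^{1/3}$. Kung and Traub [2] had reached order $2^{N-1}$ with $N$ evaluations. This is the highest order possible without memory, as Woźniakowski [3] proved for Hermite data and Colbrook [4] proved in general.

These results concern only a neighbourhood of the root. Elsewhere the iterates may settle at a point that is not a root, and we shall see that this occurs for the first test function of [1]. Such extraneous fixed points have been studied for many particular families; see [5,6]. Newton's method has none in the plane. For König's methods, which have order $N$ with $N$ evaluations, they are all repelling [5,7]. We know of no earlier method of order above $N$ with this property, and of no order bound for such methods below that of Kung and Traub. A related order barrier for Runge–Kutta methods without spurious equilibria appears in [8].

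In this study we determine the highest order of rational methods without false convergence, exactly for Hermite data and to within one otherwise. The best efficiency index is $3^{1/3}$, the index of [1]. The reason is a rigidity property. Every such method is Newton's method applied to a product of powers, and at each node that it uses, one evaluation serves only to differentiate this product.

Three ingredients have earlier sources. Our use of the algebraic dependence of multipliers on $f$ follows an idea of McMullen [9]. Recovering a function from the multipliers of its Newton map is standard [10]. The product in (3.3) below is the bound of [3,4] for grouped evaluations. We need a variant of that bound which allows an unknown constant factor, and we prove it here.

## 2. PRELIMINARY RESULTS

**DEFINITION 2.1.** A *method* consists of nodes $y_0,\dots,y_n$, nonempty finite sets $S_0,\dots,S_n$ of nonnegative integers, and an output $T$. The indeterminate $v_{jk}$ stands for $f^{(k)}(y_j)$ and is called *evaluated* if $k\in S_j$.

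The node $y_j$ is a rational function over $\mathbb C$ of $x$ and the evaluated $v_{ik}$ with $i<j$. The nodes are distinct and nonconstant. The output is a rational function of $x$ and all the evaluated variables. The number of evaluations is $N=\sum|S_j|$. The method uses *Hermite data* if $S_j=\{0,\dots,|S_j|-1\}$ for every $j$.

A scheme that returns to a node takes this form if all evaluations there are made at the first visit. We call a method *affine invariant* if its nodes and output for $cf(az+b)$ correspond, under $z\mapsto az+b$, to those for $f$. Invariance is assumed only where stated.

Let $H$ be a rational function of $x$ and the $v_{jk}$. Substituting the values of a polynomial $f$ gives $H[f]\in\mathbb C(x)$, which is *defined* unless a denominator vanishes identically. We regard $T_f=T[f]$ as a map of the Riemann sphere.

Let $\mathcal P_d$ be the space of complex polynomials of degree at most $d$. *Generic* means outside a proper algebraic subset. By Hermite interpolation, any values of $x$ and finitely many $v_{jk}$ at which the nodes are finite and distinct are realized by a polynomial. Hence, if $H\ne0$ and $d$ is large, $H[f]$ is defined and nonzero for generic $f\in\mathcal P_d$.

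**DEFINITION 2.2.** A method has *order at least $p$*, for an integer $p\ge2$, if for all large $d$ we have $T_f(x)-\alpha=O((x-\alpha)^p)$ at every root $\alpha$ of a generic $f\in\mathcal P_d$. The *efficiency index* of a method of order $p$ is $p^{1/N}$.

**DEFINITION 2.3.** A *false basin* of $T_f$ is a nonempty open set of starting values whose orbits converge to a point of the sphere that is not a root of $f$. A method is *safe* if $T_f$ has no false basin for any nonconstant polynomial $f$ for which it is defined.

**FIXED POINTS.** We write
$$T=x-\frac1\omega .\tag{2.1}$$
The finite fixed points of $T_f$ are the poles of $\omega[f]$. A simple pole with residue $c$ has multiplier $1-1/c$. It is attracting if $\operatorname{Re}c>1/2$ and repelling if $\operatorname{Re}c<1/2$.

A multiple pole is a fixed point with multiplier $1$. So is $\infty$, if $\omega[f]$ does not vanish there. By the Leau–Fatou flower theorem [11, §10], a fixed point with multiplier $1$ of a rational map other than the identity attracts an open set of orbits.

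**LEMMA 2.4.** *Let $\omega[f]=\sum c_\nu/(x-z_\nu)$, with distinct $z_\nu$. Suppose that $\operatorname{Re}c_\nu<1/2$ whenever $f(z_\nu)\ne0$, and that $\operatorname{Re}\sum c_\nu>1/2$. Then only countably many orbits of $T_f$ converge to a non-root.*

**PROOF.** Put $c=\sum c_\nu$. Near infinity, $T_f(x)=(1-1/c)x+O(1)$, so $\infty$ is either repelling or not fixed. Thus every fixed point other than a root is repelling. An orbit can converge to a repelling fixed point only by landing on it. ∎

Finally, let $M(m)$ be the largest product of positive integers with sum $m$. We have $M(1)=1$ and
$$M(3k)=3^k,\qquad M(3k+2)=2\cdot3^k,\qquad M(3k+4)=4\cdot3^k.$$
In particular, $M(m)\le3^{m/3}$.

## 3. NUMERICAL SCHEMES

### 3.1. The Trapezoidal Variant

The method of [1] is
$$T_f(x)=x-\frac{2f(x)}{f'(x)+f'(y)},\qquad y=x-\frac{f(x)}{f'(x)}.$$
For $f(x)=x^3+4x^2-10$ we have $y\sim5/(4x)$ as $x\to0$, so that
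$$T_f(x)=x+\tfrac{64}{15}x^2+O(x^3).$$
Every sufficiently small negative starting value therefore produces iterates tending to $0$, although $f(0)=-10$. Of the two stopping criteria in [1], only the one on the residual detects the failure.

### 3.2. König's Methods

Choosing $\omega=g'/g$ in (2.1) gives Newton's method for $g$. König's method with $N\ge2$ evaluations corresponds to
$$g=\big[(1/f)^{(N-2)}\big]^{-1/(N-1)}.\tag{3.1}$$
The cases $N=2$ and $N=3$ are the methods of Newton and Halley.

At a simple root, $g=Ce\,(1+O(e^{N-1}))$ with $e=x-\alpha$, so the order is at least $N$. The residues of $g'/g$ at non-roots are negative, and the sum of all the residues is $(\deg f+N-2)/(N-1)\ge1$. By Lemma 2.4, the method is safe.

### 3.3. A Safe Multipoint Scheme

Fix integers $r_0\ge2$ and $r_1,\dots,r_n\ge1$, and put $y_0=x$. Let $H_j$ be the Hermite interpolant of the inverse function of $f$ at $f(y_0),\dots,f(y_j)$, with multiplicities $r_0,\dots,r_j$. As in [2,3], put
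$$y_{j+1}=H_j(0),\qquad \Phi=H_n(0).\tag{3.2}$$
Thus $\Phi$ is rational in $x$ and the values $f^{(k)}(y_j)$ with $k<r_j$. Define
$$Q_{-1}=1,\qquad Q_j=\sum_{i\le j}r_iQ_{i-1},\qquad Q=Q_n=r_0\prod_{j=1}^n(r_j+1).\tag{3.3}$$

Newton's method for $x-\Phi$ has order at least $Q$, but other zeros of $x-\Phi$ would attract orbits. We replace this function by one that is close to it at the root and creates no such attractors. Let $\rho(\sigma)$ be the Taylor polynomial of degree $Q-2$ of $\tan(\log\sigma)$ at $\sigma=1$, and put
$$u=\frac f{f'},\qquad h=\rho\Big(\frac{x-\Phi}{u}\Big).$$
The proposed scheme is Newton's method for $g=u\exp(\arctan h)$:
$$T_f(x)=x-\left[\frac{f'}{f}-\frac{f''}{f'}+\frac{h'}{1+h^2}\right]^{-1}.\tag{3.4}$$
By the chain rule, this formula is rational in $x$ and the values $f^{(k)}(y_j)$ with $k\le r_j$. It is affine invariant and uses Hermite data, with $N=\sum_{j=0}^n(r_j+1)$.

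## 4. ANALYSIS OF CONVERGENCE

**THEOREM 4.1.** *The scheme (3.4) is safe and has order at least $Q$. For every $N\ge2$ there is a safe, affine invariant method with Hermite data, $N$ evaluations and order at least $\max\{N,M(N-1)\}$.*

**PROOF.** Let $\alpha$ be a simple root and $e=x-\alpha$. The remainder formula for Hermite interpolation gives
$$H_j(0)-\alpha=O\Big(\prod_{i\le j}f(y_i)^{r_i}\Big)=O(e^{Q_j}).$$
For generic $f$ of large degree these orders are exact, so the nodes are distinct and nonconstant. Since $(x-\Phi)/u=1+O(e)$, the choice of $\rho$ yields
$$g=(x-\Phi)\big(1+O(e^{Q-1})\big)=e\big(1+O(e^{Q-1})\big).$$
Hence $g'/g=1/e+O(e^{Q-2})$, and $T_f(x)-\alpha=O(e^Q)$.

Now let $f$ be any nonconstant polynomial for which (3.4) is defined. The function
$$\frac{h'}{1+h^2}=\frac1{2i}\,\frac{d}{dx}\log\frac{1+ih}{1-ih}$$
vanishes at infinity and has only simple poles, with purely imaginary residues. The residues of $u'/u$ at non-roots are negative, and the sum of all its residues is $1$. So Lemma 2.4 applies.

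For $N\ge3$, the number $M(N-1)$ is a product of integers that are at least $2$ and have sum $N-1$. Take these as $r_0,r_1+1,\dots,r_n+1$. König's method supplies the order $N$. ∎

For example, the choice $(r_j)=(2,1,\dots,1)$ gives safe methods of order $2^{(N-1)/2}$ in which $f''(x)$ is the only derivative beyond the first.

**THEOREM 4.2.** *A safe method with $N$ evaluations and order $p\ge2$ satisfies*
$$p\le M(N-1)+1.\tag{4.1}$$
*If it uses Hermite data, then*
$$p\le\max\{N,M(N-1)\}.\tag{4.2}$$
*If a method exceeds the bound that applies to it, then for every sufficiently large $d$ there is a nonempty open set of $f\in\mathcal P_d$ for which $T_f$ has a false basin.*

The proof rests on three lemmas. Fix $s$ greater than every element of the sets $S_j$. Let $\mathcal K_j$ be the field generated over $\mathbb C$ by $x$ and all $v_{ik}$ with $i\le j$, and put $\mathcal K_{-1}=\mathbb C(x)$. Define a derivation recursively by
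$$Dx=1,\qquad Dv_{jk}=v_{j,k+1}\,Dy_j,$$
so that $(DH)[f]=H[f]'$.

Suppose that $H\in\mathcal K_j\setminus\mathcal K_{j-1}$, and let $k$ be the largest index such that $H$ involves $v_{jk}$. Then
$$DH\text{ is affine in }v_{j,k+1},\text{ with coefficient }(\partial H/\partial v_{jk})\,Dy_j.\tag{4.3}$$
Since the nodes are nonconstant, induction shows that $Dy_j\neq0$ for all $j$.

**LEMMA 4.3.** *Let a method have order at least two. Suppose that, for some sufficiently large $d$, the polynomials without a false basin are dense in $\mathcal P_d$. Then*
$$\omega=\sum_i c_i\,\frac{DP_i}{P_i},\tag{4.4}$$
*where the $c_i$ are nonzero constants and the $P_i$ are pairwise nonproportional irreducible polynomials in $x$ and the evaluated variables.*

**PROOF.** We need $d\ge(n+1)(s+3)$, and $d$ large enough for Definition 2.2.

Call $E\in\mathcal K_n$ *logarithmic* if, for generic $f\in\mathcal P_d$, the function $E[f]$ is a sum of a bounded number of terms $c/(x-z)$, with $c$ in a fixed finite set. Linear combinations of logarithmic elements are logarithmic. So is $DP/P$ for any nonzero polynomial $P$ in $x$ and the evaluated variables.

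*Step 1. The element $\omega$ is logarithmic.* On a nonempty Zariski open set $U\subset\mathcal P_d$, the degrees of the reduced numerator and denominator of $\omega[f]$, and the multiplicities of its poles, do not depend on $f$. The roots of $f$ are simple poles with residue $1$. A multiple pole, or a failure to vanish at infinity, would give a false basin for every $f\in U$. So neither occurs.

On each irreducible component of $\{(f,z):f\in U,\ z\text{ is a pole of }\omega[f]\}$, the residue is a regular function. If it were nonconstant, it would omit only finitely many values, and so would take a value $c\ne1$ with $\operatorname{Re}c>1/2$. This gives an attracting fixed point that is not a root. Such a point persists for nearby $f$, contrary to the hypothesis. Hence the residues lie in a finite set.

We now descend on $j$. Suppose that $E\in\mathcal K_j$ is logarithmic and involves only derivative orders $k\le s$. Suppose also that its denominator involves only $x$ and evaluated variables. These conditions hold for $E=\omega$ and $j=n$.

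*Step 2. Removal of the poles that involve the node $y_j$.* Let $P$ be an irreducible factor of the denominator of $E$ that involves some $v_{jk}$, and let $\mu$ be its multiplicity. The nodes $y_0,\dots,y_j$ lie in $\mathcal K_{j-1}$. At a generic point of the hypersurface $P=0$ they are therefore regular and distinct. There $EP^\mu$ is regular and nonzero, and so is $DP$, by (4.3).

Realize this point by some $f\in\mathcal P_d$ at $x=x_0$. Then $P[f]$ has a simple zero at $x_0$, which persists when $f$ is perturbed to a generic polynomial. It follows that $\mu=1$, and, by continuity, that the value of $EP/DP$ at the chosen point lies in the finite set of residues. Since the hypersurface is irreducible, $EP/DP$ is a nonzero constant $c$ on it.

Thus $E-c\,DP/P$ has no pole along $P$. Any new factor of its denominator divides the denominator of one of $y_0,\dots,y_j$. After finitely many such subtractions, we may assume that $E$ is a polynomial in the $v_{jk}$ over $\mathcal K_{j-1}$. The three conditions on $E$ are preserved.

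*Step 3. This polynomial lies in $\mathcal K_{j-1}$.* Suppose not. Choose values of $x$ and the earlier variables at which the nodes $y_0,\dots,y_j$ are regular and distinct, and at which the coefficients of $E$ are regular and define a nonconstant polynomial. Realize them by $f\in\mathcal P_d$ at $x_0$.

Choose $w\in\mathcal P_d$ vanishing to order $s+3$ at the corresponding points $y_0,\dots,y_{j-1}$. Prescribe its derivatives at $y_j$ so that $E[f+tw](x_0)$ is a nonconstant polynomial in $t$.

Let $t\to+\infty$ and $|x-x_0|\le t^{-1/2}$. Suppose that a node $y_i$ with $i<j$ lies within $O(t^{-1/2})$ of its value at $x_0$. Then $tw^{(k)}(y_i)=O(t^{-1/2})$ for $k\le s$. By induction, the data at $y_0,\dots,y_{j-1}$ and the nodes $y_0,\dots,y_j$ all move by $O(t^{-1/2})$.

Consequently, no denominator in the formula for $E[f+tw]$ vanishes on this closed disc. The same holds for generic polynomials close enough to $f+tw$. As $E$ is logarithmic, continuity gives
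$$|E[f+tw](x_0)|\le Ct^{1/2},$$
with $C$ independent of $t$. This is impossible for a nonconstant polynomial in $t$.

The descent ends with a logarithmic element of $\mathbb C(x)$, which is a sum of terms $c/(x-z)$. This proves (4.4). ∎

Call a variable *needed* if it occurs in some $P_i$ or, recursively, in a node $y_l$ for which some $v_{lk}$ is needed. Put
$$R_j=\{k:v_{jk}\text{ is needed}\}\subset S_j.$$
Call the node $y_j$ *active* if $R_j\neq\emptyset$, and in that case put $k_j=\max R_j$.

**LEMMA 4.4.** *If (4.4) holds, then $k_j+1\in S_j$ for every active node.*

**PROOF.** Put $t_j=v_{j,k_j+1}$. It suffices to show that $\omega$ depends on $t_j$.

On the field generated by $x$ and the needed variables, define a derivation $Y_j$, with values in $\mathcal K_n$, as follows. It sends $v_{jk_j}$ to $1$. It sends $x$ and the other needed $v_{ik}$ with $i\le j$ to $0$. For $i>j$, it satisfies $Y_jv_{ik}=v_{i,k+1}Y_jy_i$. Checking on the generators, in order of their nodes, we find
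$$\frac{\partial(DH)}{\partial t_j}=Dy_j\cdot Y_jH.$$
Hence $\partial\omega/\partial t_j=Dy_j\cdot G_j$, where $G_j=\sum c_i\,Y_jP_i/P_i$. We prove that $G_j\ne0$ by downward induction on $j$. Write $v=v_{jk_j}$.

If no active node involves $v$, then $Y_j=\partial/\partial v$. In this case some $P_i$ involves $v$, and $G_j$ has a pole along that $P_i$.

Otherwise, let $y_l$ be the first active node that involves $v$. Then $l>j$ and $Y_jy_l=\partial y_l/\partial v\ne0$. By the definition of $Y_l$, the element $G_l$ does not involve $t_j$. Therefore
$$\frac{\partial^2\omega}{\partial t_j\,\partial t_l}=Dy_j\cdot Y_jy_l\cdot G_l\ne0,$$
and so $G_j\neq0$. ∎

At least one node is active, since $\omega[f]$ has poles at the roots of $f$. We discard the other nodes and renumber the active ones as $y_0,\dots,y_n$. For Hermite data we enlarge $R_j$ to $\{0,\dots,k_j\}$. With $r_j=|R_j|\ge1$, Lemma 4.4 gives
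$$\sum_{j=0}^n(r_j+1)\le N.\tag{4.5}$$
Define $Q_j$ and $Q$ from these $r_j$ by (3.3). Then (4.5) implies that
$$Q\le M(N-1).\tag{4.6}$$

It remains to compare $p$ with $Q$. Take a new large $d$, and treat the polynomial and the starting value as indeterminates:
$$f(z)=\sum_{i=1}^da_i(z-\alpha)^i,\qquad x=\alpha+e,\qquad \mathbb F=\mathbb C(\alpha,a_1,\dots,a_d).$$
The nodes and the $P_i$ become elements of $\mathbb F(e)$. Let $\operatorname{ord}$ denote the order of vanishing at $e=0$, and let $\mathcal O$ be the ring of elements with $\operatorname{ord}\ge0$.

For $w\in\mathcal O[z]$ with $\deg w\le d$ and $\operatorname{ord}w(\alpha)\ge1$, define a derivation $\partial_w$ of $\mathbb F(e)$ by
$$\partial_we=-\partial_w\alpha=\frac{w(\alpha)}{a_1},\qquad \partial_wa_i=\frac{w^{(i)}(\alpha)}{i!}+(i+1)a_{i+1}\,\partial_w\alpha,\tag{4.7}$$
where $a_{d+1}=0$. Then $\partial_wx=0$, and applying $\partial_w$ to the coefficients of $f$ in powers of $z$ gives $w$. Since $\partial_w$ maps $\mathbb F$ into $\mathcal O$ and $e$ into $e\mathcal O$, it extends to $\mathbb F((e))$ and satisfies
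$$\operatorname{ord}\partial_wH\ge\operatorname{ord}H.\tag{4.8}$$

Put
$$V_j=\{w\in\mathcal O[z]:\ \deg w\le d,\ \ w^{(k)}(y_i)=0\text{ for }i\le j,\ k\in R_i\}.$$
We have $\partial_w\big(f^{(k)}(y_i)\big)=w^{(k)}(y_i)+f^{(k+1)}(y_i)\,\partial_wy_i$. By induction, if $w\in V_{j-1}$, then $\partial_w$ annihilates $y_0,\dots,y_j$. If $w\in V_n$, it annihilates every $P_i$.

**LEMMA 4.5.** *Let $\kappa\ge0$, $I=\kappa+\sum r_j$ and $d\ge I$. There is $w\in V_n$ of degree at most $I$ such that*
$$w=b(z-\alpha)^\kappa+\text{higher powers of }(z-\alpha),\qquad \operatorname{ord}b=Q.$$
*Moreover, $\operatorname{ord}(y_j-\alpha)\le Q_{j-1}$ for every $j$.*

**PROOF.** We impose the conditions that define $V_n$ one at a time, node by node. After $l$ conditions we keep polynomials $w_i\in\mathcal O[z]$, for $0\le i\le I-l$, that have degree at most $I$ and satisfy these conditions. Each has the form $w_i=b_i(z-\alpha)^i+\cdots$, and all the $b_i$ have the same finite order. Initially $w_i=(z-\alpha)^i$.

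For the conditions at $y_0$, use $\partial=\partial_w$ with $w$ the constant polynomial $e$. For those at $y_j$ with $j\ge1$, use $\partial=\partial_w$ with $w$ equal to the $w_0$ obtained on completing the node $y_{j-1}$. Inductively, $\partial$ annihilates $y_0,\dots,y_j$, and $\operatorname{ord}\partial\alpha=Q_{j-1}$. Applying (4.8) to $y_j-\alpha$ proves the last assertion.

Let $\lambda(w)=w^{(k)}(y_j)$ be the next condition, and let $\partial$ act on the coefficients of polynomials in $z$. Put
$$\widetilde w_i=\partial w_{i+1}-\theta\, w_{i+1},\qquad \theta=\frac{\partial\big(\lambda(w_{i+1})\big)}{\lambda(w_{i+1})},$$
with $\theta=0$ if $\lambda(w_{i+1})=0$. By (4.8), $\theta\in\mathcal O$ and $\widetilde w_i\in\mathcal O[z]$. Since $\partial$ commutes with $\lambda$ and with the earlier conditions, $\widetilde w_i$ satisfies all of them.

The lowest term of $\widetilde w_i$ is $-(i+1)\,b_{i+1}\,\partial\alpha\,(z-\alpha)^i$. Each condition at $y_j$ thus adds $Q_{j-1}$ to the common order. On completing that node, the order is $\sum_{i\le j}r_iQ_{i-1}=Q_j$. ∎

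**PROOF OF THEOREM 4.2.** It is enough to prove (4.1) and (4.2) under the hypothesis of Lemma 4.3. We use the notation above, with $d$ large in terms of $n$, $s$ and $p$.

*Step 1. A linear consequence of the order.* Write
$$P_i=C_ie^{n_i}U_i,\qquad C_i\in\mathbb F\setminus\{0\},\quad U_i\in1+e\mathcal O.$$
Order $p$ means that $\omega=1/e+O(e^{p-2})$. By (4.4),
$$\sum c_in_i=1,\qquad \operatorname{ord}\sum c_i\log U_i\ge p-1.$$
Let $w\in V_n$ with $\operatorname{ord}w(\alpha)\ge1$. Then $\sum c_i\,\partial_wP_i/P_i=0$, and (4.7) and (4.8) give
$$\operatorname{ord}\big(w(\alpha)+e\,\ell(w)\big)\ge p,\qquad\text{where }\ \ell(w)=a_1\sum c_i\frac{\partial_wC_i}{C_i}.\tag{4.9}$$
By (4.7), $\ell$ is a linear form in the coefficients of $w$, and its own coefficients lie in $\mathbb F$.

*Step 2. The form $\ell$.* Call $y_j$ *near* if $\operatorname{ord}(y_j-\alpha)\ge1$, and *far* otherwise. Define two elements of $\mathcal O[z]$ by
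$$A=(z-\alpha)\prod_{\text{near}}(z-y_j)^s,\qquad B=\prod_{\text{far}}\Big(\frac{z-y_j}{\alpha-y_j}\Big)^s.$$
Let a bar denote reduction modulo $e$. Then $\bar A=(z-\alpha)^m$, where $m=\deg A$, and $B(\alpha)=\bar B(\alpha)=1$.

For $m\le i\le d/2$, the polynomial $(z-\alpha)^{i-m}AB$ lies in $V_n$ and vanishes at $\alpha$. Since $p\ge2$, (4.9) gives $\ell\big((z-\alpha)^i\bar B\big)=0$. Let $\kappa\ge0$ be the least integer such that this equation holds for all $i$ with $\kappa<i\le d/2$, and put
$$\gamma=\ell\big((z-\alpha)^\kappa\bar B\big).$$
Then $\kappa<m$, and $\gamma\ne0$ if $\kappa\ge1$.

The polynomial $B$ is a unit of $\mathcal O[z]/(A)$, because $\bar B$ is a unit of $\mathbb F[z]/(\bar A)$. Hence there is $Z\in B^p\,\mathcal O[z]$ with $Z\equiv1\pmod A$. Its degree can be bounded independently of $d$.

*Step 3. The general bound.* Let $w=b(z-\alpha)^\kappa+\cdots\in\mathcal O[z]$ have degree bounded independently of $d$ and satisfy the conditions at the near nodes. If $\kappa=0$, assume that $\operatorname{ord}b\ge1$. Then $Zw\in V_n$.

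We have $B^p=(B-\bar B)^p+\bar BB_1$, with $B_1\in\mathcal O[z]$ and $B_1(\alpha)=1$. Therefore
$$Zw\equiv(z-\alpha)^\kappa\bar B\,q\pmod{e^p}$$
for some $q\in\mathcal O[z]$ of bounded degree with $q(\alpha)=b$. It follows that $\ell(Zw)=\gamma b+O(e^p)$. Applying (4.9) to $Zw$, we obtain
$$p\le\operatorname{ord}b\quad(\kappa=0),\qquad\qquad p\le\operatorname{ord}b+1\quad(\kappa\ge1).\tag{4.10}$$
Lemma 4.5 now gives $p\le Q+1$. With (4.6), this proves (4.1).

*Step 4. Hermite data.* By (4.6), we need only consider $p=Q+1$, and then $\kappa\ge1$. If $n=0$, or if $n=1$ and $r_0=1$, then (4.5) gives $Q+1\le N$. In every other case $Q_{n-1}\ge2$, and $Q_{n-1}>Q_{j-1}$ for all $j<n$. We show that these cases cannot occur.

Put $W=\prod_{\text{near}}(z-y_j)^{r_j}$, and apply (4.10) to $(z-\alpha)^\kappa W$. By Lemma 4.5,
$$Q\le\sum_{\text{near}}r_j\operatorname{ord}(y_j-\alpha)\le\sum_{j=0}^nr_jQ_{j-1}=Q.$$
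So every node is near, $B=1$, and $\operatorname{ord}(y_j-\alpha)=Q_{j-1}$ for all $j$. In the sum $W'(\alpha)/W(\alpha)=\sum r_j/(\alpha-y_j)$, the last term dominates. Hence
$$\operatorname{ord}W(\alpha)=Q,\qquad \operatorname{ord}W'(\alpha)=Q-Q_{n-1}\le Q-2.$$
For $w=(z-\alpha)^{\kappa-1}W\in V_n$, we find that
$$w(\alpha)+e\,\ell(w)=\gamma e\,W'(\alpha)+O(e^Q).$$
This has order at most $Q-1$, which contradicts (4.9). Thus (4.2) holds. ∎

**COROLLARY 4.6.** *The efficiency index of a safe method is at most $3^{1/3}$, with equality only if $N=p=3$. Among safe affine invariant methods, only Halley's method attains it.*

**PROOF.** By (4.5), $N\ge2$. For $N=2$, (4.1) gives $p\le2<3^{2/3}$, and for $N=3$ it gives $p\le3$. For $N\ge4$ it gives $p\le3^{(N-1)/3}+1<3^{N/3}$.

Let a safe affine invariant method have $N=p=3$. By (4.5) and $p\le Q+1$, it has one active node, with $R_0=\{k,l\}$ for some $k<l$. This node depends only on $x$, so by invariance it equals $x$. The $P_i$ are then exactly the irreducible factors of the denominator of $\omega$.

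The substitutions $x\mapsto ax+b$, $v_{0i}\mapsto ca^{-i}v_{0i}$ form a connected group and multiply $\omega$ by constants. They therefore multiply each $P_i$ by constants. So $P_i$ is free of $x$ and is a monomial, and
$$\omega=c_1\frac{f^{(k+1)}}{f^{(k)}}+c_2\frac{f^{(l+1)}}{f^{(l)}}.$$
The condition $\omega=1/e+O(e)$ forces $k=0$, $c_1=1$ and $a_2/a_1+c_2(l+1)a_{l+1}/a_l=0$. Hence $l=1$ and $c_2=-1/2$, which is Halley's method. It is safe by Section 3.2. ∎

**Table 1.** Orders with $N$ evaluations.

| $N$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|
| König's method | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
| Highest safe order, Hermite data | 2 | 3 | 4 | 5 | 6 | 9 | 12 | 18 | 27 | 36 |
| Upper bound for safe methods, any data | 2 | 3 | 4 | 5 | 7 | 10 | 13 | 19 | 28 | 37 |
| Kung–Traub order | 2 | 4 | 8 | 16 | 32 | 64 | 128 | 256 | 512 | 1024 |

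## 5. CONCLUSIONS

Among the rational methods of Definition 2.1, the efficiency index of the trapezoidal variant cannot be exceeded without false convergence on an open set of polynomials. In particular, every such method of Kung–Traub order with $N\ge3$ has this defect. Safe methods nevertheless reach exponential order, and the scheme (3.4) surpasses König's methods from seven evaluations onwards.

The highest safe order has been found exactly for Hermite data, and for arbitrary data when $N\le5$. For arbitrary data and $N\ge6$, we have not decided between $M(N-1)$ and $M(N-1)+1$. Safety does not exclude attracting cycles of longer period, and by [9] no rational iteration is generally convergent for complex polynomials of degree four or more. Methods that use absolute values, complex conjugation or branching lie outside our bounds.

## REFERENCES

1. S. Weerakoon and T.G.I. Fernando, A variant of Newton's method with accelerated third-order convergence, *Appl. Math. Lett.* **13** (8), 87–93, (2000).
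2. H.T. Kung and J.F. Traub, Optimal order of one-point and multipoint iteration, *J. Assoc. Comput. Mach.* **21**, 643–651, (1974).
3. H. Woźniakowski, Maximal order of multipoint iterations using $n$ evaluations, In *Analytic Computational Complexity*, (Edited by J.F. Traub), Academic Press, (1976).
4. M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660, (2026).
5. E.R. Vrscay and W.J. Gilbert, Extraneous fixed points, basin boundaries and chaotic dynamics for Schröder and König rational iteration functions, *Numer. Math.* **52**, 1–16, (1988).
6. S.D. Lee, Y.I. Kim and B. Neta, An optimal family of eighth-order simple-root finders with weight functions dependent on function-to-function ratios and their dynamics underlying extraneous fixed points, *J. Comput. Appl. Math.* **317**, 31–54, (2017).
7. X. Buff and C. Henriksen, On König's root-finding algorithms, *Nonlinearity* **16**, 989–1015, (2003).
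8. E. Hairer, A. Iserles and J.M. Sanz-Serna, Equilibria of Runge–Kutta methods, *Numer. Math.* **58**, 243–254, (1990).
9. C. McMullen, Families of rational maps and iterative root-finding algorithms, *Ann. of Math.* **125**, 467–493, (1987).
10. J. Rückert and D. Schleicher, On Newton's method for entire functions, *J. London Math. Soc.* **75**, 659–676, (2007).
11. J. Milnor, *Dynamics in One Complex Variable*, Third edition, Princeton University Press, (2006).
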